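# One solved scenario breaks the factor 2 for probabilistic vertex covering with independent vertices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In probabilistic vertex covering, the vertices of a graph are present independently, and a solution prepared in advance must be adapted quickly to the subgraph that occurs. We show that a minimum cover of a single independent scenario is enough preparation to beat the factor 2. From it, a polynomial-time strategy produces covers whose expected weight is at most 1.81 times the expected optimum. This holds for all graphs, positive weights and presence probabilities, and the strategy need not know the probabilities. It extends to all random graphs with fixed vertex weights in which each edge is determined by the independent finite states of its two ends. For unweighted graphs with independent presence, one greedy pruning pass along a suitable fixed order achieves 1.97. Assuming that vertex cover is hard to approximate below 2, neither independence nor the solved scenario can be dropped, and the weighted ratio obtainable from one solved scenario is at least $4-2\sqrt2$.

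**Keywords:** a priori optimization, reoptimization, vertex covering, approximation ratio, entropy

## 1 Introduction

Let $G=(V,E)$ be a graph with positive vertex weights, and let $\tau(G)$ be the least weight of a set meeting all its edges. In the *probabilistic vertex-covering problem* (PVC) of Murat and Paschos [14], each vertex $i$ is present with probability $p_i$, independently of the others. An *a priori solution* is prepared before the set $I$ of present vertices is known. A fast *modification strategy* M then turns it into a cover of $G[I]$. The expected weight $E(\mathrm M)$ of that cover is called the functional. The benchmark is *reoptimization*, which solves every $G[I]$ exactly.

We work in a wider model. A *product instance* consists of:

- vertices $1,\dots,n$ with fixed weights $w_1\ge\dots\ge w_n>0$;
- independent *states* $X_1,\dots,X_n$, where $X_i$ takes finitely many values $a$, with probabilities $P_i(a)>0$;
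- a relation $(i,a)\sim(j,b)$, for $i<j$, telling whether $i$ in state $a$ is adjacent to $j$ in state $b$.

A *scenario* $X=(X_1,\dots,X_n)$ thus defines a graph $G(X)$. PVC has two states per vertex, an absent vertex being isolated. Independent edge failures are included by storing the outcome for the edge $ij$, $i<j$, in the state of $i$. So are intersection graphs of independent, finitely supported random objects. In running times, one evaluation of $\sim$ counts as one step.

Set $\mathrm{opt}=\mathbb E\,\tau(G(X))$. A strategy has *ratio* $\rho$ if $E(\mathrm M)\le\rho\cdot\mathrm{opt}$, where the expectation also covers any randomness in the preparation. A *solved scenario* is a pair $(X',C')$, independent of $X$, in which $X'$ has the law of $X$ and $C'$ is a cover of $G(X')$. It is *optimally solved* if $C'$ has minimum weight.

The purpose of a priori optimization [4] is to do the expensive work once and still stay close to reoptimization. In the experiments of [14], on graphs of 14 to 16 vertices, reoptimization costs on average between 0.94 and 0.99 of the pruning strategy M3. No general guarantee is given there. Ratio 2 needs no preparation: it follows from linear programming [15], or from pruning in a random order (Veldt [18]). In the worst case no smaller constant is possible under the Unique Games Conjecture [11], and a recent preprint [16] announces NP-hardness. The basic question is therefore whether preparation buys a constant below 2 for all graphs and all probabilities. Small probabilities are the difficulty, since two scenarios may then have no present vertex in common.

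The nearest results do not answer this question. For independent edge failures, ratios $3/2+\varepsilon$ [8] and $1+\varepsilon$ [6] are possible with few edge queries, but these algorithms solve an NP-hard problem after the scenario is revealed. The distributed strategies of [7] achieve 3 and $2+\varepsilon$. Algorithms with predictions beat 2 when given information on an optimum of the *current* instance [1, 3]. An old cover disjoint from the current scenario gives nothing below 2 in the bound of [3]. A single sample has been used for the a priori travelling salesman problem [17], and product distributions have been exploited to reduce running times [2].

We answer the question positively, with three results.

1. On every product instance, a polynomial strategy M4 has ratio 1.81 when given one optimally solved scenario. It never uses the probabilities. If the old cover only has expected weight at most $(2-\delta)\,\mathrm{opt}$, with $0<\delta\le1$, the ratio is still at most $2-\delta^2/100$ (theorem 1).
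2. On unweighted PVC, the pruning pass of M3 has ratio 1.97 if it starts from all the present vertices and follows a suitable a priori order (theorem 2).
3. If vertex cover is hard to approximate below 2, both independence and the solved scenario are needed, and 1.81 cannot be replaced by a constant below $4-2\sqrt2$ (theorem 3).

Several ingredients have earlier origins. Removing a heavy color class from the half-integral part of the linear program is due to Hochbaum [10]. The principle that part of an independent set confines the rest to a sparse set goes back to Kleitman and Winston [12]. It is combined with concentration in [6], which section 4.2 resembles in outline. Our entropy argument is in the spirit of [13]. What we add is a way to carry this sparsity over to an independent scenario, for arbitrary weights, at a cost proportional to the weight of the old *cover* rather than of the whole graph.

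Throughout, $w(A)$ is the weight of a vertex set $A$, $\Gamma(A)$ is its set of neighbors, $t^+=\max\{t,0\}$ and $0\ln0=0$. We write $\mathrm{lp}$ for the expected minimum weight of a fractional cover of $G(X)$, so that $\mathrm{lp}\le\mathrm{opt}$.

## 2 The strategies M3(π) and M4 and a deterministic preliminary result

### 2.1 Specification of M3(π) and M4

The first strategy applies to PVC. It is M3 with the a priori cover $V$, and with a fixed order $\pi$ of $V$ in place of the sorting by degrees.

```
BEGIN (*M3(π,G[I])*)
  C ← I;
  FOR each v ∈ I, in the order π, DO
    IF all neighbors of v in G[I] are in C THEN C ← C \ {v} FI
  OD
  OUTPUT C;
END. (*M3(π,G[I])*)
```

It runs in linear time and outputs the complement of the greedy independent set for $\pi$.

The second strategy uses the theorem of Nemhauser and Trotter [15]. The fractional covering program of a weighted graph $H$ has an optimal solution with values in $\{0,\frac12,1\}$, computable in polynomial time. Let $V_0,V_{1/2},V_1$ be its level sets. Then every neighbor of $V_0$ lies in $V_1$, and

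$$\tau(H)=w(V_1)+\tau(H[V_{1/2}]),\qquad \tau(H[V_{1/2}])\ge \tfrac12 w(V_{1/2}).\tag{1}$$

Fix a deterministic algorithm NT computing this partition.

Set $\eta=3/4$. Given $(X',C')$, form $T$ by keeping each vertex of $V\setminus C'$ independently with probability $\eta$. The a priori solution is $Y=(Y_1,\dots,Y_n)$, where $Y_i=X'_i$ if $i\in T$ and $Y_i=*$ otherwise. A vertex $i$ *blocks* the pair $(j,b)$ if $i<j$, $i\in T$ and $(i,Y_i)\sim(j,b)$. A pair blocked by no vertex is *free*.

```
BEGIN (*M4(Y,G(X))*)
  (V0,V½,V1) ← NT(G(X));
  U ← {j ∈ V½ : (j,Xj) is free};
  FOR i ← 1 TO n DO
    Di ← w({j ∈ U : j > i and ij is an edge of G(X)})
  OD
  J ← ∅;
  FOR k ← 1 TO n DO
    Uk ← {i ∈ U : Di < k·wi};
    color G(X)[Uk] by first fit, in increasing order of indices;
    J ← a heaviest set among J and the color classes
  OD
  OUTPUT V1 ∪ (V½ \ J);
END. (*M4(Y,G(X))*)
```

First fit gives each vertex the least positive integer not used by its earlier neighbors. The set $V_0\cup J$ is independent, so the output is a cover. Isolated vertices belong to $V_0$, so in PVC only present vertices are output.

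With $W_1=\mathbb E\,w(V_1)$ and $W_{1/2}=\mathbb E\,w(V_{1/2})$, we have

$$E(\mathrm{M4})=W_1+W_{1/2}-\mathbb E\,w(J),\qquad \mathrm{lp}=W_1+\tfrac12W_{1/2}.\tag{2}$$

### 2.2 A first bound for the weight saved

**Proposition 1.** *Let $\varphi:[0,\infty)\to[0,\infty)$ be convex, nonincreasing and eventually zero, and let $\sigma=\sum_{d=0}^\infty\varphi(d)$. In every execution of M4,*

$$\sigma\,w(J)\ \ge\ \sum_{i\in U}w_i\,\varphi(D_i/w_i).$$

**Proof.** Take first $\varphi_k(d)=(k-d)^+$ for an integer $k\ge1$, so that $\sigma=k(k+1)/2$. Since $D_i<nw_i$, we have $U_k=U_n$ for $k>n$. Thus M4 examines $U_k$ for every $k$.

For $j\in U_k$, let $b_j$ be the number of its earlier neighbors in $U_k$. Its color is at most $b_j+1$, and no color class is heavier than $J$. Hence

$$\sum_{i\in U}(kw_i-D_i)^+=\sum_{i\in U_k}(kw_i-D_i)\le\sum_{j\in U_k}w_j(k-b_j)\le\sum_{c=1}^{k}(k+1-c)\,w(J)=\sigma\,w(J).$$

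A general $\varphi$ lies below its piecewise linear interpolant at the integers, which has the same $\sigma$. This interpolant is

$$\sum_{k\ge1}\bigl(\varphi(k-1)-2\varphi(k)+\varphi(k+1)\bigr)\varphi_k,$$

a finite combination with nonnegative coefficients. The claim follows by linearity. ∎

## 3 The ratio of M4 to reoptimization

**Theorem 1.** *For every product instance and every solved scenario $(X',C')$, the polynomial strategy M4 satisfies*

$$E(\mathrm{M4})\ \le\ 1.37\,\mathrm{lp}+0.44\,\mathbb E\,w(C').\tag{3}$$

*In particular, $E(\mathrm{M4})\le1.81\,\mathrm{opt}$ if the scenario is optimally solved. Moreover, if $\mathbb E\,w(C')\le(2-\delta)\,\mathrm{opt}$ with $0<\delta\le1$, then $E(\mathrm{M4})\le(2-\delta^2/100)\,\mathrm{opt}$.*

The proof reveals $Y$ from the heaviest vertex to the lightest. Write $Y_{<i}=(Y_1,\dots,Y_{i-1})$. With each pair $s=(i,a)$ associate the numbers

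$$m_s=w_iP_i(a),\qquad x_s=\Pr[i\notin C'\mid X'_i=a],$$

$$h_s=\Pr[i\in V_{1/2}\mid X_i=a],\qquad f_s=\Pr[s\text{ is free}],$$

and the random variable

$$z_s=\frac{\Pr[Y_i=a\mid Y_{<i}]}{\eta P_i(a)}.$$

Set also $\kappa_s=\mathbb E[z_s\ln z_s]$. None of these quantities is computed by M4. By definition,

$$\mathbb E\,z_s=x_s,\qquad\sum_sm_sh_s=W_{1/2},\qquad\sum_sm_s(1-x_s)=\mathbb E\,w(C').\tag{4}$$

Whether $s$ is free is determined by $Y_{<i}$. Since $T$ is independent in $G(X')$, a blocked pair cannot occur in $Y$. So, almost surely,

$$z_s=0\quad\text{whenever $s$ is not free.}\tag{5}$$

### 3.1 An entropy bound for the a priori solution

Define on $[0,1]$

$$\beta(x)=\frac{x(1-\eta)\ln(1-\eta)-(1-\eta x)\ln(1-\eta x)}{\eta}.$$

The next lemma limits how closely $Y$ can be fitted to the old scenario.

**Lemma 1.** $\ \sum_sm_s\bigl(\kappa_s-\beta(x_s)\bigr)\le0$.

**Proof.** Let $\mathsf H$ denote Shannon entropy, with natural logarithms. Set $Z_i=(X'_i,1_{\{i\in T\}})$ and $\mathsf h=-\eta\ln\eta-(1-\eta)\ln(1-\eta)$.

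Given $(X',C')$, the vertices outside $C'$ enter $T$ independently. As conditioning does not increase entropy, for every $k\le n$,

$$\mathsf H(Z_1,\dots,Z_k)\ \ge\ \sum_{i\le k}\Bigl(\mathsf H(X'_i)+\mathsf h\sum_aP_i(a)\,x_{(i,a)}\Bigr).\tag{6}$$

On the other hand, $Y_{<i}$ is a function of $Z_1,\dots,Z_{i-1}$. The chain rule gives

$$\mathsf H(Z_1,\dots,Z_k)\ \le\ \sum_{i\le k}\mathsf H(Z_i\mid Y_{<i}).\tag{7}$$

For $s=(i,a)$ let $r_s=\Pr[X'_i=a,\ i\notin T\mid Y_{<i}]/P_i(a)$. Given $Y_{<i}$, the values $(a,1)$ and $(a,0)$ of $Z_i$ have probabilities $P_i(a)\eta z_s$ and $P_i(a)r_s$. Since $\mathbb E[\eta z_s+r_s]=1$,

$$\mathsf H(Z_i\mid Y_{<i})=\mathsf H(X'_i)-\sum_aP_i(a)\,\mathbb E\bigl[\eta z_s\ln(\eta z_s)+r_s\ln r_s\bigr].$$

Jensen's inequality gives $\mathbb E[r_s\ln r_s]\ge(1-\eta x_s)\ln(1-\eta x_s)$. Comparing (6) and (7), we obtain

$$\sum_{i\le k}\sum_aP_i(a)\Bigl(\eta\kappa_s+\eta x_s\ln\eta+(1-\eta x_s)\ln(1-\eta x_s)+\mathsf h\,x_s\Bigr)\le0.$$

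The expression in parentheses equals $\eta(\kappa_s-\beta(x_s))$. Multiply this inequality by $w_k-w_{k+1}\ge0$, with $w_{n+1}=0$, and sum over $k$. ∎

### 3.2 Counting the edges towards free vertices

**Lemma 2.** $\ \displaystyle\mathbb E\sum_{i=1}^nz_{(i,X_i)}D_i\ \le\ \frac1\eta\sum_sm_s\,f_s\ln\frac1{f_s}$.

**Proof.** Fix $s=(j,b)$. We have $f_s>0$, since $T$ is empty with positive probability. For $i<j$ set

$$q_i=\Pr[i\text{ blocks }s\mid Y_{<i}]=\eta\sum_{a:\,(i,a)\sim s}P_i(a)\,z_{(i,a)},$$

and let $\Lambda_s=\sum_{i<j}q_i$. Since $(1-q)e^q\le1$, the products

$$\prod_{i\le k}e^{q_i}\,1_{\{i\text{ does not block }s\}},\qquad k=0,\dots,j-1,$$

form a supermartingale starting at 1. Hence $\mathbb E[1_{\{s\text{ free}\}}e^{\Lambda_s}]\le1$. Jensen's inequality, conditionally on $s$ being free, yields

$$\mathbb E\bigl[1_{\{s\text{ free}\}}\Lambda_s\bigr]\le f_s\ln(1/f_s).$$

Now $D_i$ is at most the total weight of the vertices $j>i$ for which $(j,X_j)$ is free and $(i,X_i)\sim(j,X_j)$. The variables $X_i$, $X_j$ and $Y$ are independent. Therefore

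$$\mathbb E\sum_iz_{(i,X_i)}D_i\le\frac1\eta\sum_sm_s\,\mathbb E\bigl[1_{\{s\text{ free}\}}\Lambda_s\bigr],$$

which proves the lemma. ∎

### 3.3 Bounds for E(M4)

We use three linear bounds on $\beta$, proved in appendix A. For $0\le x\le1$,

$$\beta(x)\le x,\qquad\beta(x)\le0.127+0.068\,x,\qquad\beta(x)\le\bigl(\tfrac43\ln4-1\bigr)(1-x).\tag{8}$$

We also use the elementary inequality

$$tz-z\ln z\le e^{t-1}\qquad(z\ge0,\ t\in\mathbb R).\tag{9}$$

**Proposition 2.** *Let $\ell\in\mathbb R$, $u>0$ and $0<\lambda\le\eta$. Set $c=\lambda/\eta$ and $\sigma=\sum_{d=0}^\infty(e^{\ell-1-\lambda d}-u)^+$. Suppose that $A\in\mathbb R$ and $\gamma\ge\frac43\ln4$ satisfy*

$$\ell x-\beta(x)-c\,e^{u/c-1}\ \ge\ A-\gamma(1-x)\qquad(0\le x\le1).\tag{10}$$

*Then $\ \sigma\,\mathbb E\,w(J)\ge A\,W_{1/2}-\gamma\,\mathbb E\,w(C')$.*

**Proof.** The function $\varphi(d)=(e^{\ell-1-\lambda d}-u)^+$ satisfies the hypotheses of proposition 1. Let $F(z)=\ell z-z\ln z-u\,1_{\{z>0\}}$. For all $z,d\ge0$,

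$$\varphi(d)\ge F(z)-\lambda zd.$$

For $z>0$ this follows from (9) with $t=\ell-\lambda d$. For $z=0$ the right-hand side vanishes.

Apply this to each $i\in U$, with $z=z_{(i,X_i)}$ and $d=D_i/w_i$. By (5), $F(z_{(i,X_i)})=0$ for $i\in V_{1/2}\setminus U$. Proposition 1 thus gives

$$\sigma\,w(J)\ \ge\ \sum_{i\in V_{1/2}}w_iF(z_{(i,X_i)})-\lambda\sum_{i=1}^nz_{(i,X_i)}D_i.$$

The set $V_{1/2}$ depends only on $X$, and each $z_s$ depends only on $Y$. Also, $\Pr[z_s>0]\le f_s$ by (5). Taking expectations and using lemma 2,

$$\sigma\,\mathbb E\,w(J)\ \ge\ \sum_sm_s\Bigl(h_s(\ell x_s-\kappa_s-uf_s)-cf_s\ln\frac1{f_s}\Bigr).$$

Add to the right-hand side the nonpositive sum of lemma 1. This gives

$$\sigma\,\mathbb E\,w(J)\ \ge\ \sum_sm_s\bigl(h_sB_s+(1-h_s)B'_s\bigr),\tag{11}$$

where

$$B_s=\ell x_s-\beta(x_s)-uf_s-cf_s\ln\frac1{f_s},\qquad B'_s=\kappa_s-\beta(x_s)-cf_s\ln\frac1{f_s}.$$

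By (9), $uf_s+cf_s\ln(1/f_s)\le c\,e^{u/c-1}$. So (10) implies $B_s\ge A-\gamma(1-x_s)$.

For $B'_s$, note that $z\ln z-z+1$ is nonnegative and equals 1 at $z=0$. Since $c\le1$,

$$cf_s\ln\frac1{f_s}\ \le\ 1-f_s\ \le\ \Pr[z_s=0]\ \le\ \kappa_s+1-x_s.$$

With the last bound in (8), this gives $B'_s\ge-(1-x_s)-\beta(x_s)\ge-\gamma(1-x_s)$.

Substituting both bounds in (11) and using (4) completes the proof. ∎

**Proof of theorem 1.** Apply proposition 2 with $\ell=2$, $\lambda=\ln2$ and $u=e/16$. Then

$$\sigma=\frac e{16}(15+7+3+1)=\frac{13e}8=4.4172\ldots$$

Further, $c=0.9241\ldots$ and $u/c=0.1838\ldots$, so $c\,e^{u/c-1}<0.409$. By (8), the left-hand side of (10) is at least

$$1.932\,x-0.536=1.396-1.932\,(1-x).$$

As $\frac43\ln4<1.85$, we may take $A=1.396$ and $\gamma=1.932$. Dividing by $\sigma$,

$$\mathbb E\,w(J)\ \ge\ 0.316\,W_{1/2}-0.438\,\mathbb E\,w(C').$$

Expression (2) now gives

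$$E(\mathrm{M4})\le W_1+0.684\,W_{1/2}+0.438\,\mathbb E\,w(C')\le1.368\,\mathrm{lp}+0.438\,\mathbb E\,w(C').$$

This proves (3) and the ratio 1.81.

Suppose next that $\mathbb E\,w(C')\le(2-\delta)\,\mathrm{opt}$. If $W_1+W_{1/2}\le(2-\delta/4)\,\mathrm{opt}$, the last claim follows from (2). Otherwise,

$$W_{1/2}=2(W_1+W_{1/2})-2\,\mathrm{lp}\ \ge\ (2-\delta/2)\,\mathrm{opt}.$$

Apply proposition 2 with $\ell=3$, $\lambda=3\delta/16$ and $u=c=\delta/4$. As $\beta(x)\le x$, condition (10) holds with $A=2-\delta/4$ and $\gamma=2$. Also,

$$\sigma\le\frac{e^2}{1-e^{-\lambda}}\le e^2\Bigl(1+\frac1\lambda\Bigr)\le\frac{47}\delta.$$

Consequently,

$$\frac{47}{\delta}\,\mathbb E\,w(J)\ \ge\ \Bigl(\bigl(2-\tfrac\delta4\bigr)\bigl(2-\tfrac\delta2\bigr)-2(2-\delta)\Bigr)\mathrm{opt}\ \ge\ \frac\delta2\,\mathrm{opt}.$$

Since $W_1+W_{1/2}\le2\,\mathrm{opt}$, we get $E(\mathrm{M4})\le(2-\delta^2/94)\,\mathrm{opt}$. ∎

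The randomness of the preparation can be removed by averaging.

**Corollary 1.** *Every weighted PVC instance has a set $K\subseteq V$ such that the deterministic strategy M4, run with $U=V_{1/2}\cap K$, has ratio 1.81.*

**Proof.** Start from an optimally solved scenario. Fix a value of $Y$ whose conditional functional is at most the average. Let $K$ consist of the vertices $j$ for which the pair $(j,\text{present})$ is free. ∎

## 4 The ratio of M3(π) to reoptimization

In this section all weights equal 1 and we consider PVC only. Let $I'$ be an independent copy of $I$, and let $C'$ be a minimum cover of $G[I']$, chosen by any fixed rule. Draw an order $\pi$ as follows.

- With probability $14/15$, take a uniformly random order of $V$.
- With probability $1/15$, form $T$ by keeping each vertex of $I'\setminus C'$ independently with probability $1/20$. List $V\setminus\Gamma(T)$ in uniformly random order, and then $\Gamma(T)$. Here neighbors are taken in $G$.

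**Theorem 2.** *For every unweighted PVC instance, this random order satisfies $E(\mathrm{M3}(\pi))\le1.97\,\mathrm{opt}$. In particular, some fixed order has ratio 1.97.*

The first kind of order does well when cover vertices have few neighbors outside the cover. The second does well when they have many.

### 4.1 Two auxiliary bounds

The first lemma refines the unweighted factor 2 of [18].

**Lemma 3.** *Let $C$ be a minimum cover of a graph $H$. For $v\in C$, let $d_v$ be the number of neighbors of $v$ outside $C$. Pruning $H$ in a uniformly random order gives a cover of expected size at most*

$$2|C|-\sum_{v\in C}\frac2{d_v+1}.$$

**Proof.** The greedy independent set $J$ can be generated by repeatedly choosing a uniform remaining vertex and deleting it with its neighbors. When $v\in C$ is chosen and has $r$ remaining neighbors outside $C$, charge $r-1$ to $v$. A vertex outside $C\cup J$ is deleted by exactly one chosen vertex, which lies in $C$. So the total charge is $|V(H)\setminus J|-|C|$.

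Fix $v\in C$. There is at most one step at which $v$ still remains and the chosen vertex is $v$ or one of its neighbors outside $C$. Given the past, and given that the present step is of this kind, the expected charge to $v$ is

$$\frac{r-1}{r+1}\le\frac{d_v-1}{d_v+1}.$$

This bound is nonnegative, because minimality gives $d_v\ge1$. No other step charges $v$. Its expected charge is thus at most $1-2/(d_v+1)$, and we sum over $v$. ∎

**Lemma 4.** *Let $R$ contain the vertices of a graph $H$ independently, with arbitrary probabilities, and let $Z=\tau(H[R])$. Then*

$$-\ln\mathbb E\,e^{-3Z/4}\ \ge\ \tfrac38\,\mathbb E\,Z.\tag{12}$$

*If all the probabilities are at least $q$, then*

$$\mathbb E\,Z\ \ge\ q^2\,\tau(H).\tag{13}$$

The proof is in appendix B.

### 4.2 Bounds for E(M3(π))

**Proof of theorem 2.** For $v\in C'$, let $d_v$ be its number of neighbors in $I'\setminus C'$. Set

$$\xi=\mathbb E\sum_{v\in C'}\frac1{d_v+1}.$$

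Let $E_1$ and $E_2$ be the functionals for the two kinds of order. Since $I$ and $I'$ have the same law, lemma 3 gives

$$E_1\le2\,\mathrm{opt}-2\xi.\tag{14}$$

An order of the second kind starts by pruning $G[I\setminus\Gamma(T)]$ in random order. By lemma 3, $E_2\le\mathbb E\,B(T)$, where

$$B(T)=\sum_{v\in\Gamma(T)}p_v+2\,\mathbb E_I\,\tau\bigl(G[I\setminus\Gamma(T)]\bigr).$$

We bound $B(T)$ by a change of measure. Let $Q$ be the law of $(T,R)$, where $R=I'\setminus T$. Let $P$ be the corresponding law when *every* vertex of $I'$ enters $T$ with probability $1/20$. On the support of $Q$ we have $Q/P=(20/19)^{|C'|}$. Define

$$\Phi(T,R)=\tfrac15|R\cap\Gamma(T)|+\tfrac34\,\tau\bigl(G[R\setminus\Gamma(T)]\bigr),\qquad N(T)=\mathbb E_P\bigl[e^{-\Phi}\mid T\bigr].$$

Then $\mathbb E_Q[(P/Q)\,e^{-\Phi}/N(T)]\le\mathbb E_P[e^{-\Phi}/N(T)]=1$. By Jensen's inequality,

$$\mathbb E_Q[-\ln N(T)]\ \le\ \mathbb E_Q\Phi+\mathrm{opt}\cdot\ln\tfrac{20}{19}.\tag{15}$$

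Consider first the left-hand side. Fix $T$ in the support of $Q$. It is an independent set, so it is disjoint from $\Gamma(T)$ and its vertices are isolated in $G-\Gamma(T)$. Under $P$, given $T$, the vertices $v\notin T$ belong to $R$ independently, with probabilities

$$\frac{0.95\,p_v}{1-0.05\,p_v}\ \ge\ 0.95\,p_v.$$

The two terms of $\Phi$ depend on disjoint sets of vertices and are therefore independent. Use $-\ln(1-t)\ge t$ for the first. For the second use (12), the monotonicity of $\tau$, and (13) applied to each graph $G[I\setminus\Gamma(T)]$. We get

$$-\ln N(T)\ \ge\ 0.95\,(1-e^{-1/5})\sum_{v\in\Gamma(T)}p_v+\tfrac38(0.95)^2\,\mathbb E_I\,\tau\bigl(G[I\setminus\Gamma(T)]\bigr)\ \ge\ \frac{B(T)}6,$$

since the two coefficients exceed $0.172$ and $0.338$, respectively.

Consider now the right-hand side of (15). Under $Q$ we have $R\cap\Gamma(T)=C'\cap\Gamma(T)$, and $C'\setminus\Gamma(T)$ covers $G[R\setminus\Gamma(T)]$. Hence

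$$\Phi\le0.2\,|C'|+0.55\,|C'\setminus\Gamma(T)|.$$

Given $I'$, a vertex $v\in C'$ avoids $\Gamma(T)$ with probability $0.95^{d_v}$. The sequence $(d+1)\,0.95^d$ is largest at $d=18$ and $d=19$, where it is below 8. Thus $\mathbb E_Q\Phi\le0.2\,\mathrm{opt}+4.4\,\xi$.

As $\ln(20/19)<0.0513$, expression (15) yields

$$E_2\le1.51\,\mathrm{opt}+26.4\,\xi.\tag{16}$$

Combining (14) and (16),

$$\frac{14E_1+E_2}{15}\ \le\ \frac{29.51\,\mathrm{opt}-1.6\,\xi}{15}\ \le\ 1.97\,\mathrm{opt}.$$

The order is independent of $I$, so some fixed order does at least as well as this average. ∎

## 5 On the quality of the ratios obtained

We use the following hypothesis.

**(H)** For no constant $\varepsilon>0$ does a randomized polynomial algorithm find, in every unweighted graph $H$, a cover of expected size at most $(2-\varepsilon)\tau(H)$.

By [11], (H) follows from the Unique Games Conjecture together with $\mathrm{NP}\not\subseteq\mathrm{BPP}$. According to [16], the second assumption suffices.

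**Theorem 3.** *Assume (H). Consider randomized polynomial strategies that know the graph, the weights and the law of $I$.*

1. *Without further input, no strategy has a constant ratio below 2 on unweighted PVC.*
2. *If presences may be correlated, no strategy given one optimally solved scenario has a constant ratio below 2, even with unit weights.*
3. *On weighted PVC, no strategy given one optimally solved scenario has a constant ratio below $4-2\sqrt2\approx1.17$.*

**Proof.** For item 1, take all $p_i=1$.

For item 2, let all the vertices of a graph $H$ be present with probability $q$, and none otherwise. Run a strategy of ratio $\rho$ on $H$, giving it the empty solved scenario, and let $a$ be the expected size of its output. This input occurs with probability $q(1-q)$, so $q(1-q)a\le\rho q\,\tau(H)$. If $\rho<2$, a small constant $q$ contradicts (H).

For item 3, by (1) it suffices to approximate unweighted graphs $H$ having $m\le2\tau(H)$ vertices. Give these vertices weight 1 and probability 1. Add a vertex $v_0$ adjacent to all of them, with weight $m+1$ and probability $q$. When $v_0$ is present, the unique minimum cover is $V(H)$. Hence

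$$\mathrm{opt}=qm+(1-q)\tau(H)\le(1+q)\tau(H).$$

With probability $q(1-q)$, the vertex $v_0$ is present in the solved scenario and absent from the new one. This input can be written down in polynomial time. On it, a strategy of ratio $\rho$ outputs a cover of $H$, of expected size $a$, say. On every other input it pays at least the optimum. Therefore

$$q(1-q)\bigl(a-\tau(H)\bigr)\le(\rho-1)(1+q)\,\tau(H).$$

At $q=\sqrt2-1$ we have $q(1-q)/(1+q)=3-2\sqrt2$. If $\rho<4-2\sqrt2$, a nearby rational $q$ gives $a\le(2-\varepsilon)\tau(H)$ for a constant $\varepsilon>0$, contradicting (H). ∎

## 6 Conclusions

With independent vertices, a priori optimization gives a guarantee that polynomial computation from scratch cannot give under (H). One exact solution lets later scenarios be covered within ratio 1.81 in expectation, even when they share no present vertex with the solved one. More generally, any method that beats 2 in expectation by a constant, however slow, needs to be run only once for M4 to beat 2 afterwards.

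We do not claim that the constants are optimal. Under (H), the best weighted ratio obtainable from one optimally solved scenario lies between $4-2\sqrt2$ and $1.81$. The lower bound does not apply to unrestricted preparation. It also remains open whether theorem 2 extends to weighted graphs.

## A Proof of expression (8)

For $\eta=3/4$,

$$\beta(x)=-\frac x3\ln4-\Bigl(\frac43-x\Bigr)\ln\Bigl(1-\frac{3x}4\Bigr),\qquad\beta'(x)=1-\frac{\ln4}3+\ln\Bigl(1-\frac{3x}4\Bigr).$$

The derivative is decreasing, so $\beta$ lies below each of its tangents.

- At $x=0$ we have $\beta(0)=0$ and $\beta'(0)<1$.
- At $x=1/2$ the tangent has slope $1-\frac13\ln4-\ln\frac85<0.068$ and intercept $\frac43\ln\frac85-\frac12<0.127$.
- At $x=1$ we have $\beta(1)=0$ and $\beta'(1)=1-\frac43\ln4$.

These tangents give the three bounds in (8). ∎

## B Proof of expressions (12) and (13)

Hajnal's lemma [9], applied to the complementary graph, states that the union and the intersection of all maximum independent sets of a graph have sizes summing to at least twice its independence number. For a graph of order $m$ and cover number $\tau$, the intersection thus has at least $m-2\tau$ vertices. Hence at most $2\tau$ vertices belong to some minimum cover.

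Set $Z_v=\tau(H[R\setminus\{v\}])$. The difference $Z-Z_v$ is 1 if $v$ belongs to a minimum cover of $H[R]$, and 0 otherwise. So

$$\sum_v(Z-Z_v)\le2Z.\tag{B.1}$$

Let $\psi(t)=e^t-t-1$. We use the modified logarithmic Sobolev inequality [5, Theorem 6.6]. If $Z$ is a function of independent variables and $Z_v$ does not depend on the $v$-th one, then for every real $\lambda$,

$$\lambda\,\mathbb E[Ze^{\lambda Z}]-\mathbb E[e^{\lambda Z}]\ln\mathbb E[e^{\lambda Z}]\ \le\ \sum_v\mathbb E\bigl[e^{\lambda Z}\,\psi(-\lambda(Z-Z_v))\bigr].$$

Take $\lambda=-t$ and $g(t)=-\ln\mathbb E\,e^{-tZ}$. Using (B.1) and dividing by $\mathbb E\,e^{-tZ}$, we get

$$g(t)-tg'(t)\le2\psi(t)\,g'(t).$$

The function $\psi(t)/t^2$ increases for $t>0$, and $2\psi(3/4)<3/4$. Therefore $2\psi(t)\le\frac43t^2$ on $(0,\frac34]$. As $g'\ge0$, on this interval

$$g(t)\le t\bigl(1+\tfrac43t\bigr)g'(t).$$

It follows that $g(t)\bigl(\frac1t+\frac43\bigr)$ is nondecreasing there. Its limit at 0 is $\mathbb E\,Z$, so $\frac83\,g(\frac34)\ge\mathbb E\,Z$. This is (12).

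For (13), by monotonicity we may suppose that all the probabilities equal $q>0$. Write $\mu(q)=\mathbb E\,Z$. Differentiating this polynomial and using (B.1),

$$q\,\mu'(q)=\mathbb E\sum_v(Z-Z_v)\le2\mu(q).$$

Thus $\mu(q)/q^2$ is nonincreasing on $(0,1]$, and $\mu(q)\ge q^2\mu(1)=q^2\tau(H)$. ∎
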